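# Differential Privacy and Byzantine-Robustness at the Optimal Rate via Filtered Proximal Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies federated learning of a nonsmooth, weakly convex cost from non-i.i.d. data, when the master node is untrusted and a fraction $\delta$ of the $K$ workers is Byzantine. Zhu and Ling (2022) proved that their algorithm DP-RSA converges to a neighborhood of a stationary point. Their error bound grows with the dimension and with the strength of differential privacy (DP), and their privacy guarantee covers one round. We propose an algorithm that uploads one sign per worker and iteration, and can be made $(\epsilon,0)$-DP over the whole run. Its limiting error is $O(\min\{\delta^2M^2,\delta G^2\})$, where $M$ bounds the stochastic gradients and $G$ measures heterogeneity. This error is free of $\epsilon$ and of the dimension, and vanishes for i.i.d. data. With almost surely bounded gradients, a large number $T$ of iterations and dimension at most $T^{1/10}$, the remaining error is $O(1/\sqrt{KT})$, with a constant that is also free of $\epsilon$ and of the dimension. Once the dimension exceeds a constant times $\log^2(KT)$, both terms match a lower bound for methods with no privacy or communication constraint.

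## 1 Introduction

In federated learning, a master node trains a model on data that stay with the workers. Two threats arise. The master node may infer private data from the uploads, and Byzantine workers may upload false messages. The noise that protects against the first threat gives the attackers room to hide.

Zhu and Ling [2022] address both threats for weakly convex costs with DP-RSA, a private version of the RSA algorithm of Li et al. [2019]. Their main result, Theorem 3, bounds the squared Moreau envelope gradient of a penalized cost by $\Delta_1/\sqrt T+\Delta_2$. Their proof gives
$$\Delta_2=O\big(\lambda^2d\,[\,b^2+(1-\tilde\gamma)^2(r^2+r)\,]\big).\tag{1}$$
Here $\lambda$ is the penalty parameter, $d$ is the dimension, $r$ and $b$ count regular and Byzantine workers, and $1-\tilde\gamma$ is the probability of flipping a sign. This error persists even with i.i.d. data and no attackers. The constant $\Delta_1$ also grows with $d$.

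Later work concentrates on smooth costs. Without privacy, the optimal limiting error under heterogeneity $G$ is of order $\delta G^2$ [Karimireddy et al., 2022; Allouah et al., 2023a; Shi et al., 2025]. Allouah et al. [2023b] characterize the joint cost of approximate DP and robustness for strongly convex empirical risks. Islamov et al. [2026] treat smooth nonconvex costs without a gradient bound, under approximate DP. Their error contains a non-vanishing term of order $\sqrt{\delta d}/\epsilon$. Xiang et al. [2026] treat user-level DP with a trusted server. The data and privacy models of these three papers differ from ours, in which single samples of a stream are protected. For nonsmooth weakly convex costs, Bassily et al. [2021] show that approximate DP has a lower-order cost for one trusted curator without attackers. We know of no earlier result that attains the optimal Byzantine error and linear speedup in $K$ for nonsmooth weakly convex costs, even without privacy.

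We propose Differentially-Private Filtered Proximal Aggregation (DP-FPA). It solves a sequence of proximal subproblems, as in Davis and Grimmer [2019]. Each is solved by an accelerated method [Lan, 2012] applied to a randomized smoothing of the cost [Duchi et al., 2012]. Few vectors then have to be uploaded, so there is time to privatize each one and send it sign by sign.

The difficulty is robustness. The batches that give linear speedup are too small for a robust rule applied at each step, whose bias would exceed the target accuracy. We therefore aggregate linearly within a subproblem, and show that the optimization error is controlled by one linear summary of each worker's messages. The summaries are then filtered. They extend the statistics monitored by Alistarh et al. [2018], using a running-distance normalization reminiscent of Ivgi et al. [2023]. The filter is the spectral filter of robust statistics [Diakonikolas et al., 2017; Zhu et al., 2022], and its dyadic analysis follows Kane et al. [2023]. We give each time window its own threshold, which keeps logarithms out of the leading terms.

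The contributions are the following.

- Under the weak convexity and second-moment assumptions of Zhu and Ling, we replace (1) by $O(\min\{\delta^2M^2,\delta G^2\})$. The bound holds for the original, unpenalized cost.
- We attain this error with $(\epsilon,0)$-DP for the whole run, and with one sign per iteration in place of $d$.
- We prove a $1/\sqrt{KT}$ rate in which privacy and dimension enter only lower-order terms. With whole-run DP, this rate needs almost surely bounded gradients. A supporting lower bound shows that the rate and the limiting error are optimal.

## 2 Problem Formulation

There are $K$ workers. An unknown set $\mathcal B$ of at most $b$ of them is Byzantine, and the other $r$ form the regular set $\mathcal R$. Put $\delta=b/K$. We assume $K-2b\ge K/\kappa$ for a fixed $\kappa\ge1$, which allows any fraction below one half. Constants written $C$, or hidden in $O(\cdot)$ and $\lesssim$, depend only on $\kappa$. The problem is
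$$\min_{x\in\mathbb R^d}F(x):=\frac1r\sum_{k\in\mathcal R}f_k(x),\qquad f_k(x):=\mathbb E_{\zeta\sim D_k}f_k(x,\zeta).\tag{2}$$
The regularizer $f_0$ of Zhu and Ling is covered by adding $f_0/r$, taken to be public, to every $f_k$. This at most doubles the constants $\rho$ and $M$ below and leaves $G$ unchanged.

In one *iteration*, a regular worker evaluates at most one stochastic gradient, on a fresh independent sample, and uploads at most one sign. Byzantine workers may collude. In the convergence analysis they know the costs and every random draw made so far, but not future draws.

### 2.1 Differential Privacy (DP)

**Definition 1.** A randomized map $\mathcal M$ is $(\epsilon,0)$-DP if $\Pr[\mathcal M(\mathcal I)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal I')\in\mathcal O]$ for all events $\mathcal O$ and all sample sequences $\mathcal I,\mathcal I'$ that differ in one entry.

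*Per-round* DP, the notion analyzed by Zhu and Ling, applies this to one upload given the earlier ones. *Whole-run* DP applies it to all uploads of a worker jointly, whatever the parties observing these uploads do. We take $\epsilon\in(0,1]$.

## 3 Algorithm Development

### 3.1 Byzantine-Robustness via Filtered Proximal Aggregation

The master node keeps weights $w\in[0,1]^K$, initially all one. Write $|w|=\sum_kw_k$, and $y_w=\sum_kw_ky_k/|w|$ for any family $(y_k)$. The run has $N$ epochs of $S$ steps each, where $N$ is a power of two. The weights are fixed during an epoch.

Let $a_s=\frac{2s}{S(S+1)}$ and $A_s=\sum_{j\le s}a_j$, so that $A_0=0$ and $A_S=1$. An epoch with center $c$ starts at $x_0=z_0=c$. For $s=1,\dots,S$ it computes
$$
\begin{aligned}
q_s&=(A_{s-1}x_{s-1}+a_sz_{s-1})/A_s,\\
z_s&=z_{s-1}-\frac{4a_s}{\rho}\big(y_w^s+2\rho(q_s-c)\big),\\
x_s&=(A_{s-1}x_{s-1}+a_sz_s)/A_s.
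\end{aligned}\tag{3}
$$
Here $\rho$ is the weak convexity constant, and $y_k^s$ is the gradient estimate at $q_s$ decoded from worker $k$.

Let $j_s=\lceil\log_2\max_{s'<s}\|z_{s'}-c\|\rceil$. Define a linear map into the Hilbert space $\mathbb R^d\oplus\ell_2(\mathbb Z)\oplus(\mathbb R^d)^S$ by
$$\mathcal L_sy=a_s\big(y,\ \ 2^{-j_s}\langle y,z_{s-1}-c\rangle\,\mathbf e_{j_s},\ \ \mathbf e_s\otimes y\big),\tag{4}$$
where $\mathbf e_j$ denotes a standard basis vector. If the maximum defining $j_s$ is zero, the middle component is zero. The map $\mathcal L_s$ is known before step $s$, and $\|\mathcal L_s\|\le\sqrt3a_s\le4/S$.

The *summary* of worker $k$ in epoch $i$ is $\phi_k^i=\sum_s\mathcal L_sy_k^s$. For a dyadic interval $I=\{j2^\ell+1,\dots,(j+1)2^\ell\}$ of epochs, let $\phi_k^I=(\phi_k^i)_{i\in I}$. After epoch $i$ the master node runs two tests, with thresholds given in Section 4.2.

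1. **Norm test.** Set $w_k=0$ whenever $\|\phi_k^i\|>C_0M$.
2. **Spectral test.** Look for a dyadic $I$ ending at $i$ and a unit vector $v$ such that $p_k=\langle v,\phi_k^I-\phi_w^I\rangle$ satisfy $\sum_kw_kp_k^2>2\kappa\theta_{|I|}$. If they exist, set $w_k\leftarrow w_k(1-p_k^2/\max_{j:w_j>0}p_j^2)$ for all $k$, and repeat.

Each check is an eigenvalue computation for a $K\times K$ Gram matrix. Each change of the weights sends at least one positive weight to zero.

### 3.2 DP Mechanisms

On receiving $q_s$, a regular worker draws $B$ fresh samples and independent $U_j\sim\mathcal N(0,I_d/d)$. It forms
$$\tilde y_k^s=\frac1B\sum_{j=1}^B\mathrm{clip}_\tau\big(\nabla f_k(q_s+\mu U_j,\zeta_j)\big)+\iota W,\tag{5}$$
where $\mathrm{clip}_\tau$ is the projection onto the ball of radius $\tau$. The switch $\iota\in\{0,1\}$ selects the mechanism.

#### Coded Sign-Flipping Mechanism ($\iota=0$)

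Each coordinate of $\tilde y_k^s$ is rounded to the nearest multiple of $\eta/\sqrt d$ in $[-C_0\tau,C_0\tau]$, where $\eta$ is the target accuracy. The result is written in binary as a fixed-length string of signs. Every sign is uploaded $\lceil C_0\Lambda/\epsilon^2\rceil$ times, where $\Lambda$ is the logarithmic factor in (7). Each copy is flipped independently with probability $1/(1+e^\epsilon)$, which is the randomized response of Warner [1965]. The master node obtains $y_k^s$ by majority decoding, and reads invalid strings as zero.

#### Coded Sign-Laplace Mechanism ($\iota=1$)

The transmission is the same, but the worker first adds an independent vector $W$ with density proportional to $\exp(-B\epsilon\|W\|/(2\tau))$. This is the Euclidean Laplace noise used by Chaudhuri et al. [2011].

### 3.3 DP-FPA Algorithm

**Algorithm 1 (DP-FPA).** Start with $c=x^0$ and $w=(1,\dots,1)$. For $i=1,\dots,N$:

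1. For $s=1,\dots,S$, broadcast $q_s$, decode the vectors $y_k^s$, and update by (3).
2. Run the two tests. If $|w|$ ever falls below $K-2b$, abort and output $x^0$.
3. If the weights did not change, *keep* the epoch and set $c\leftarrow x_S$. Otherwise leave $c$ unchanged.

The output $x^{\rm out}$ is the starting center of a uniformly random kept epoch.

**Remark 1.** The first mechanism is per-round private, yet the master node decodes its input. Per-round DP is therefore a weak requirement. We include that mechanism for comparison with DP-RSA. The second one protects the data over the whole run.

## 4 Theoretical Analysis

**Assumption 1 (Weak Convexity).** The function $F+\frac\rho2\|\cdot\|^2$ is convex, and $F(x^0)-\inf F\le\Delta$.

**Assumption 2 (Bounded Gradient).** Each regular $f_k$ is locally Lipschitz, its stochastic gradient is unbiased at almost every $x$, and $\mathbb E\|\nabla f_k(x,\zeta)\|^2\le M^2$. We speak of the *bounded case* if $\|\nabla f_k(x,\zeta)\|\le M$ almost surely.

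Assumption 2 makes each $f_k$ $M$-Lipschitz. Let $G$ be any number such that, for almost every $x$ and every unit vector $v$,
$$\frac1r\sum_{k\in\mathcal R}\langle v,\nabla f_k(x)-\nabla F(x)\rangle^2\le G^2.$$
This is no extra restriction, since $G=M$ always works. For i.i.d. data one can take $G=0$.

### 4.1 DP Guarantee

**Theorem 1.** With either mechanism, DP-FPA is per-round $(\epsilon,0)$-DP.

**Theorem 2.** With the Coded Sign-Laplace mechanism, DP-FPA is whole-run $(\epsilon,0)$-DP.

### 4.2 Convergence Analysis

Following Davis and Drusvyatskiy [2019], we measure stationarity through the Moreau envelope:
$$F_{1/2\rho}(x)=\min_y\{F(y)+\rho\|y-x\|^2\},\qquad \mathrm{Err}(x)=\|\nabla F_{1/2\rho}(x)\|^2.$$
If $\hat x$ is the minimizer, then $\nabla F_{1/2\rho}(x)=2\rho(x-\hat x)\in\partial F(\hat x)$. The minimized function is $\rho$-strongly convex. Hence
$$\mathrm{Err}(x)\le M^2,\qquad \mathrm{Err}(x)\le8\rho\big(F(x)-F_{1/2\rho}(x)\big).\tag{6}$$

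Fix $\eta\in(0,M]$ and a sufficiently large absolute constant $C_0$. Take $\tau=M$ in the bounded case and $\tau=M^2/\eta$ otherwise. Set
$$
\begin{gathered}
\Lambda=\ln\Big(\frac{3KdM}{\eta}\Big(1+\frac{\rho\Delta}{\eta^2}\Big)\Big),\qquad \mu=\frac{\eta^2}{\rho M},\qquad S=\Big\lceil\frac{10d^{1/4}M}{\eta}\Big\rceil,\qquad \nu=\min\{\sqrt K\eta,M\},\\
B=\Big\lceil\frac{M^2}{K\eta^2S}+\frac{d\Lambda^2}{\epsilon^2}+\frac{\iota\, d\tau\Lambda}{\epsilon\nu\sqrt S}\Big\rceil,\qquad
\theta_n=C_0\big[K(G^2+\eta^2)n+K^2\eta^2\Lambda^3\big].
\end{gathered}\tag{7}
$$
Let $N$ be the least power of two that is at least $1+\rho\Delta/\eta^2+4b\Lambda^5$. Finally, put
$$\Gamma=\min\{\delta^2M^2,\ \delta G^2\}.$$

**Theorem 3 (Convergence of DP-FPA).** Under Assumptions 1 and 2, for either mechanism and every Byzantine strategy,
$$\mathbb E\,\mathrm{Err}(x^{\rm out})\lesssim\Gamma+\eta^2.$$
The number of iterations is
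$$T\lesssim\Big(1+\frac{\rho\Delta}{\eta^2}+b\Lambda^5\Big)\Big(\frac{M^2}{K\eta^2}+\frac{d^{5/4}M\Lambda^2}{\epsilon^2\eta}+\iota\,\frac{d^{9/8}\tau\Lambda}{\epsilon\nu}\sqrt{\frac M\eta}\Big).\tag{8}$$

Thus privacy never affects the limiting error. If $\iota=0$, or in the bounded case, the leading term of (8) as $\eta\to0$ is $\rho\Delta M^2/(K\eta^4)$, which involves none of $\epsilon$, $d$ and $b$. For whole-run DP with second moments only, the bound grows as $\eta^{-9/2}$ up to logarithms.

**Remark 2.** Zhu and Ling measure stationarity for $h=\sum_{k\in\mathcal R\cup\{0\}}f_k(x_k)+\gamma\lambda\sum_{k\in\mathcal R}\|x_k-x_0\|_1$. The two measures can be compared when $\gamma\lambda\ge2M$, which enforces consensus. Let $\bar F$ be the average of their $r+1$ weakly convex costs, and let $\hat x$ be its proximal point at $x$. There are $v_k\in\partial f_k(\hat x)$ such that the vectors $v_k+2\rho(\hat x-x)$ sum to zero. These vectors have norm at most $2M$, so subgradients of the penalty cancel them. Hence
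$$\|\nabla h_{1/2\rho}(x,\dots,x)\|^2=(r+1)\|\nabla\bar F_{1/2\rho}(x)\|^2.$$
In their measure our limiting error is therefore $O(b^2M^2/r)$, while the bound (1) is at least of order $db^2M^2$.

**Theorem 4 (Lower Bound).** Consider any randomized method in which each worker evaluates at most $T$ stochastic gradients on fresh samples, with no privacy or communication constraint. Suppose that $KT\ge\max\{M^2/(\rho\Delta),(\rho\Delta/M^2)^3\}$ and $d\ge C\log^2(2KT)$. Then some instance of the bounded case and some attack force
$$\mathbb E\,\mathrm{Err}(x^{\rm out})\gtrsim\min\{\Gamma,\rho\Delta\}+M\sqrt{\frac{\rho\Delta}{KT}}.$$

The role of Theorem 4 is to certify Theorem 3. Its first term comes from the indistinguishability argument of Karimireddy et al. [2022]. Its second term is the rate of Arjevani et al. [2023], whose construction needs too large a dimension for our purpose. For exact gradients, optimal lower bounds are now known in fixed dimension [arXiv:2612.39689; arXiv:2612.42959]. We need bounded stochastic gradients, and give a direct proof.

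**Corollary 1 (Minimax Rate).** Fix $\rho,\Delta,M,K,b,\epsilon$. There is $T_0$, independent of $G$ and $d$, such that the following holds for $T\ge T_0$ and $d\le T^{1/10}$. Within $T$ iterations, DP-FPA attains
$$\mathbb E\,\mathrm{Err}(x^{\rm out})\lesssim\min\{\delta^2M^2,\delta G^2\}+M\sqrt{\frac{\rho\Delta}{KT}}.$$
It does so with per-round DP under Assumptions 1 and 2, and with whole-run DP in the bounded case. If also $d\ge C\log^2(2KT)$ and $\Gamma\le\rho\Delta$, no method improves on this by more than a constant factor.

When $\Gamma>\rho\Delta$, the point $x^0$ is already optimal, since $\mathrm{Err}(x^0)\le8\rho\Delta$ by (6).

## 5 Conclusions

For nonsmooth weakly convex federated learning with Byzantine workers, pure DP and one-sign uploads do not increase the order of the limiting error. With bounded gradients and moderate dimension, they do not change the minimax rate either. Unlike DP-RSA, our algorithm needs bounds on $b,\rho,\Delta,M$, and on $G$ if small heterogeneity is to be exploited. We do not claim that the lower-order terms in (8), or the exponent $1/10$, are optimal. The results are theoretical, and we report no experiments.

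## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023a.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023b.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- R. Bassily, C. Guzmán, M. Menart. Differentially private stochastic optimization: New results in convex and non-convex settings. NeurIPS, 2021.
- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
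- D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM J. Optim., 2019.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
- R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.
- M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. ICML, 2023.
- D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. arXiv:2310.15932, 2023.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
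- L. Li, W. Xu, T. Chen, G. Giannakis, Q. Ling. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. AAAI, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- S. Warner. Randomized response. JASA, 1965.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.
- B. Zhu, J. Jiao, J. Steinhardt. Robust estimation via generalized quasi-gradients. Information and Inference, 2022.
- H. Zhu, Q. Ling. Bridging differential privacy and Byzantine-robustness via model aggregation. IJCAI, 2022. arXiv:2205.00107.
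- Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
- Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

## A Proof of Theorem 1

Given the data and the past, an uploaded sign takes each value with probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. The ratio of two such probabilities is at most $e^\epsilon$. The upload schedule does not depend on the data. ∎

## B Proof of Theorem 2

Fix a worker. Condition on its vectors $U_j$, its flipping coins, and the data and randomness of all other parties. Each query is then a function of the worker's earlier vectors (5). The joint density of these vectors is a product of shifted densities of $W$, one for each step.

Each sample is used in one step only. Replacing it moves one shift by at most $2\tau/B$, so the product changes by a factor of at most $e^\epsilon$. The uploads are functions of these vectors. Averaging over the conditioning completes the proof. ∎

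## C Proof of Theorem 3

Write $f^\mu(x)=\mathbb Ef(x+\mu U)$ with $U\sim\mathcal N(0,I_d/d)$. Then $|F^\mu-F|\le M\mu=\eta^2/\rho$, the function $F^\mu$ is $\rho$-weakly convex, and $\nabla f_k^\mu(x)=\mathbb E\nabla f_k(x+\mu U,\zeta)$. By Pinsker's inequality, the laws of $x+\mu U$ and $y+\mu U$ are within total variation distance $\sqrt d\|x-y\|/(2\mu)$. Hence $\nabla F^\mu$ is $\sqrt dM/\mu$-Lipschitz.

For epoch $i$, define
$$\phi_*^i=\sum_s\mathcal L_s\nabla F^\mu(q_s),\qquad\bar\phi^i=\frac1r\sum_{k\in\mathcal R}\phi_k^i,\qquad\psi_k^i=\phi_k^i-\bar\phi^i.$$
After an abort we set all later maps $\mathcal L_s$ to zero, so that these quantities are always defined.

### C.1 One Epoch

**Lemma 1.** Consider an epoch with center $c$, weights $w$ and arbitrary messages. With $E=\phi_w-\phi_*$,
$$\mathrm{Err}(c)\le16\rho\big(F^\mu(c)-F^\mu(x_S)\big)+C\|E\|^2+16\eta^2.$$

*Proof.* Let $\Psi=F^\mu+\rho\|\cdot-c\|^2$ and $D=\Psi(c)-\min\Psi$. The function $\Psi$ is $\rho$-strongly convex and $L$-smooth with $L=3\rho\sqrt dM^2/\eta^2$. Since $a_s^2/A_s\le4/S^2$, we have $La_s^2/A_s\le\rho/8$. Put $e_s=y_w^s-\nabla F^\mu(q_s)$, so that $E=\sum_s\mathcal L_se_s$.

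For any $u$, smoothness and convexity at $q_s$ give
$$A_s\Psi(x_s)-A_{s-1}\Psi(x_{s-1})-a_s\Psi(u)\le a_s\langle\nabla\Psi(q_s),z_s-u\rangle+\frac\rho{16}\|z_s-z_{s-1}\|^2.$$
The update of $z_s$ gives
$$a_s\langle\nabla\Psi(q_s)+e_s,z_s-u\rangle=\frac\rho8\big(\|z_{s-1}-u\|^2-\|z_s-u\|^2-\|z_s-z_{s-1}\|^2\big).$$
Moreover, $a_s\langle e_s,z_{s-1}-z_s\rangle\le\frac\rho{16}\|z_s-z_{s-1}\|^2+\frac4\rho a_s^2\|e_s\|^2$, and the third component of (4) shows $\sum_sa_s^2\|e_s\|^2\le\|E\|^2$. Summing over $s\le t$ yields
$$A_t\big(\Psi(x_t)-\Psi(u)\big)+\frac\rho8\|z_t-u\|^2\le\frac\rho8\|c-u\|^2+\sum_{s\le t}a_s\langle e_s,u-z_{s-1}\rangle+\frac4\rho\|E\|^2.\tag{9}$$

We next control the inner products. Suppose that some $z_s$ with $s<S$ differs from $c$, and let $J=j_S$. Let $t^*$ be the first index with $Z:=\|z_{t^*}-c\|>2^{J-1}$. The steps $s\le t^*$ are exactly those with $j_s<J$. Write $(E_j)$ for the middle component of $E$. Then $\sum_{s\le t}a_s\langle e_s,z_{s-1}-c\rangle$ equals $\sum_{j<J}2^jE_j$ for $t=t^*$, and $\sum_{j\le J}2^jE_j$ for $t=S$. By Cauchy–Schwarz, both are at most $3Z\|E\|$ in absolute value.

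Now (9) with $u=c$ and $t=t^*$ gives $\frac\rho8Z^2\le D+3Z\|E\|+\frac4\rho\|E\|^2$. Therefore
$$Z\lesssim\sqrt{D/\rho}+\|E\|/\rho.$$
If instead $z_s=c$ for all $s<S$, these inner products vanish and we take $Z=0$.

Apply (9) with $t=S$ and $u=\arg\min\Psi$, for which $\|u-c\|^2\le2D/\rho$. The first component of (4) shows $\|\sum_sa_se_s\|\le\|E\|$. Thus
$$\Psi(x_S)-\min\Psi\le\frac D4+\|E\|\big(\|u-c\|+3Z\big)+\frac4\rho\|E\|^2\le\frac D2+\frac C\rho\|E\|^2.$$
It follows that $F^\mu(x_S)\le\Psi(x_S)\le F^\mu(c)-D/2+C\|E\|^2/\rho$. Finally, (6) gives $\mathrm{Err}(c)\le8\rho D+16\eta^2$. ∎

### C.2 Summaries of Regular Workers

We use two martingale inequalities.

- **Pinelis [1994].** Suppose that martingale differences $X_j$ in a Hilbert space satisfy $\|X_j\|\le R$ and $\sum_j\mathbb E_{j-1}\|X_j\|^2\le V$ almost surely. Then $\Pr[\|\sum_jX_j\|\ge t]\le2\exp(-t^2/(2V+2Rt/3))$.
- **Tropp [2011].** Suppose that symmetric $r\times r$ martingale differences satisfy $\lambda_{\max}(X_j)\le R$ and $\|\sum_j\mathbb E_{j-1}X_j^2\|\le V$ almost surely. Then $\Pr[\lambda_{\max}(\sum_jX_j)\ge t]\le r\exp(-t^2/(2V+2Rt/3))$.

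**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-\eta^2/M^2$ on which:

(a) $\|\phi_k^i\|\le C_0M$ for all $i$ and all $k\in\mathcal R$;

(b) $\|\sum_{k\in\mathcal R}\alpha_k\psi_k^I\|^2\le\theta_{|I|}\sum_k\alpha_k^2$ for all dyadic $I$ and all $\alpha\in\mathbb R^{\mathcal R}$.

Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\|\bar\phi^i-\phi_*^i\|^2]\lesssim\eta^2$ for every $i$.

*Proof.* The numbers $N,S,K,d,M/\eta$ are all $e^{O(\Lambda)}$. We will exclude $e^{O(\Lambda)}$ events, each of probability at most $e^{-C'\Lambda}$, where $C'$ is as large as the union bound requires.

*Transmission.* A coordinate is encoded by $O(\Lambda)$ signs. Each copy has correlation $\tanh(\epsilon/2)\ge\epsilon/3$ with the true sign. By Hoeffding's inequality, a majority vote fails with probability at most $e^{-C_0\Lambda/18}$. Exclude all such failures for regular workers.

If $\iota=1$, then $\|W\|$ has a Gamma distribution with shape $d$ and mean $\sigma=2d\tau/(B\epsilon)$. Thus $\mathbb E\|W\|^2\le2\sigma^2$ and $\mathbb Ee^{d\|W\|/(2\sigma)}=2^d$. Exclude the events $\|W\|>C\sigma\Lambda$. The truncation $W'=W\mathbf 1\{\|W\|\le C\sigma\Lambda\}$ has mean zero by symmetry. By (7),
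$$\sigma\le2\min\{\tau/\Lambda^2,\ \nu\sqrt S/\Lambda\}.\tag{10}$$
Outside the excluded events, $\|\tilde y_k^s\|\le C_0\tau$, and hence $\|y_k^s-\tilde y_k^s\|\le\eta$.

*Decomposition.* Clipping has no effect in the bounded case. Otherwise it has bias at most $M^2/\tau=\eta$. So, outside the excluded events,
$$\phi_k^i=h_k^i+\xi_k^i+\beta_k^i,\qquad h_k^i=\sum_s\mathcal L_s\nabla f_k^\mu(q_s),\qquad\|\beta_k^i\|\le2\sqrt3\eta.$$
Here $\xi_k^i$ is a sum of martingale differences defined on the whole probability space. They are $\mathcal L_s(g-\mathbb E[g\mid q_s])/B$ for each clipped gradient $g$, and $\iota\mathcal L_sW'$ for each step.

The gradient terms have norm $O(\tau/(SB))$ and total conditional variance $O(M^2/(SB))$. The noise terms have norm $O(\sigma\Lambda/S)$ and total conditional variance $O(\sigma^2/S)$. Using (7), (10), $\tau\le M^2/\eta$ and $\tau/S\le M$, we get
$$\text{increments}\lesssim\min\{K\eta,\,M/\Lambda\},\qquad\text{total variance}\lesssim\min\{K\eta^2,\,M^2/\Lambda\}.\tag{11}$$
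Pinelis's inequality lets us exclude $\|\xi_k^i\|>CM$. Since $\|h_k^i\|\le\sqrt3M$, this proves (a).

*Gram matrices.* Let $Q_i=(\langle\xi_k^i,\xi_l^i\rangle)_{k,l\in\mathcal R}$, and let $\mathbb E_{i-1}$ condition on everything before epoch $i$. Distinct martingale differences are orthogonal. Hence $\mathbb E_{i-1}Q_i$ is diagonal, with entries $O(K\eta^2)$. In particular $\mathbb E\|\frac1r\sum_k\xi_k^i\|^2\lesssim\eta^2$. Since $\frac1r\sum_kh_k^i=\phi_*^i$, the last claim of the lemma follows.

Apply Pinelis's inequality to the stacked vector $(\xi_k^i)_{k\in\mathcal R}$. By (11), we may exclude $\operatorname{tr}Q_i>R:=CK^2\eta^2\Lambda^2$. The matrices $Q_i'=Q_i\mathbf 1\{\operatorname{tr}Q_i\le R\}$ satisfy $\|\mathbb E_{i-1}Q_i'\|\lesssim K\eta^2$ and $\|\mathbb E_{i-1}Q_i'^2\|\lesssim RK\eta^2$. Apply Tropp's inequality to $Q_i'-\mathbb E_{i-1}Q_i'$. After one more exclusion for each dyadic $I$,
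$$\lambda_{\max}\Big(\sum_{i\in I}Q_i\Big)\lesssim K\eta^2|I|+K^2\eta^2\Lambda^3.$$

The definition of $G$ and Jensen's inequality give $\|\sum_k\alpha_k(h_k^i-\phi_*^i)\|^2\le3rG^2\|\alpha\|^2$. Also $\|\sum_k\alpha_k\beta_k^i\|^2\le12r\eta^2\|\alpha\|^2$. Together these bounds prove (b) with $\phi_k^I-\phi_*^I$ in place of $\psi_k^I$. Subtracting from $\alpha$ the mean of its entries does not increase $\|\alpha\|$, and gives (b). ∎

### C.3 The Filter

Let $w^i$ denote the weights after the tests of epoch $i$.

**Lemma 3.** On $\mathcal E$, the algorithm does not abort, it keeps at least $N/2$ epochs, and
$$\sum_{i=1}^N\|\phi^i_{w^i}-\bar\phi^i\|^2\lesssim N(\Gamma+\eta^2).$$

*Proof. Step 1: little weight is removed.* We show that at all times
$$\sum_{k\in\mathcal R}(1-w_k)\le\sum_{k\in\mathcal B}(1-w_k).\tag{12}$$
The norm test preserves (12) by Lemma 2(a). Write $w(\mathcal R)$ and $w(\mathcal B)$ for the total weights of the two sets. Inequality (12) implies $w(\mathcal R)\ge w(\mathcal B)+K/\kappa$, and so $w(\mathcal B)/w(\mathcal R)\le1-1/\kappa$.

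Consider a spectral update, and let $\Sigma_{\mathcal R},\Sigma_{\mathcal B}$ be the sums of $w_kp_k^2$ over the two sets. By Lemma 2(b),
$$\min_t\sum_{\mathcal R}w_k(p_k-t)^2\le\sum_{\mathcal R}\langle v,\psi_k^I\rangle^2\le\theta_{|I|}.$$
Since $\sum_kw_kp_k=0$, it follows that
$$\Sigma_{\mathcal R}\le\theta_{|I|}+\frac{(\sum_{\mathcal B}w_kp_k)^2}{w(\mathcal R)}\le\theta_{|I|}+(1-1/\kappa)\Sigma_{\mathcal B}.$$
If $\Sigma_{\mathcal R}>\Sigma_{\mathcal B}$, this gives $\Sigma_{\mathcal R}+\Sigma_{\mathcal B}\le2\kappa\theta_{|I|}$, and no update would have been made. So the update removes at least as much Byzantine weight as regular weight, and (12) persists.

At most $2b$ weight is therefore removed in total, and there is no abort. Every discarded epoch sends a new weight to zero. Hence at most $2b\le N/2$ epochs are discarded.

*Step 2: the bound $\delta^2M^2$.* Put $X_i=\sum_kw_k^i\psi_k^i$, so that $\|\phi_{w^i}^i-\bar\phi^i\|\le\kappa\|X_i\|/K$. Because $\sum_{\mathcal R}\psi_k=0$,
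$$\sum_kw_k\psi_k=\sum_{\mathcal B}w_k\psi_k-\sum_{\mathcal R}(1-w_k)\psi_k.\tag{13}$$
Each sum on the right has total coefficient at most $b$. The norm test and Lemma 2(a) give $\|X_i\|\le4C_0bM$. Thus $\|\phi_{w^i}^i-\bar\phi^i\|^2\lesssim\delta^2M^2$.

*Step 3: small sets of weights.* Let $I$ be dyadic and $w=w^{\max I}$. We claim that
$$\Big\|\sum_k\alpha_k\psi_k^I\Big\|^2\lesssim\theta_{|I|}\,|\alpha|\qquad\text{whenever }0\le\alpha\le w.\tag{14}$$
The spectral test has been passed, so Cauchy–Schwarz gives $\|\sum_k\alpha_k(\phi_k^I-\phi_w^I)\|^2\le2\kappa\theta_{|I|}|\alpha|$. Apply this to the restriction of $w$ to $\mathcal R$. Lemma 2(b) also gives $\|\sum_{\mathcal R}w_k\psi_k^I\|^2\le\theta_{|I|}w(\mathcal R)$. The two vectors differ by $w(\mathcal R)(\phi_w^I-\bar\phi^I)$, so $\|\phi_w^I-\bar\phi^I\|^2\lesssim\theta_{|I|}/K$. Since $|\alpha|\le K$, the triangle inequality proves (14).

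*Step 4: the bound $\delta G^2$.* Call a dyadic interval $I$ *left* if it is the left half of its parent. Let $I'$ be the right half, and put $\alpha^I=w^{\max I}-w^{\max I'}$. Then $0\le\alpha^I\le w^{\max I}$. As $I$ ranges over the left intervals containing $i$, the intervals $I'$ partition $\{i+1,\dots,N\}$. Hence
$$X_i=\sum_kw_k^N\psi_k^i+\sum_{\text{left }I\ni i}\ \sum_k\alpha_k^I\psi_k^i.$$

Stack these identities over $i$. By (13), (14) and Lemma 2(b), the first term has squared norm $O(b\theta_N)$. The left intervals of length $2^\ell$ are disjoint and satisfy $\sum_I|\alpha^I|\le2b$. By (14), together they contribute a vector of squared norm $O(b\theta_{2^\ell})$. Therefore
$$\sum_i\|X_i\|^2\lesssim b\Big(\sum_{\ell=0}^{\log_2N}\sqrt{\theta_{2^\ell}}\Big)^2\lesssim bK(G^2+\eta^2)N+bK^2\eta^2\Lambda^5.$$
Divide by $K^2$ and use $b\Lambda^5\le N$. This gives the bound $O(N(\delta G^2+\eta^2))$, which with Step 2 proves the lemma. ∎

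### C.4 Completion of the Proof

In a kept epoch, the weights used in (3) equal $w^i$. The vector $E$ of Lemma 1 is then
$$(\phi_{w^i}^i-\bar\phi^i)+(\bar\phi^i-\phi_*^i).$$
Sum Lemma 1 over the kept epochs. The center moves only in these epochs, so the function values telescope to at most $\Delta+2\eta^2/\rho$. Using Lemmas 2 and 3 on $\mathcal E$, and (6) outside it,
$$\mathbb E\,\mathrm{Err}(x^{\rm out})\lesssim\frac{\rho\Delta+\eta^2}{N}+\Gamma+\eta^2+M^2\Pr[\mathcal E^c]\lesssim\Gamma+\eta^2.$$
A step uses $B$ gradients and $O(d\Lambda^2/\epsilon^2)=O(B)$ signs per worker. Thus $T\lesssim NSB$, which gives (8). ∎

## D Proof of Theorem 4

It suffices to prove the two terms separately. We may take $x^0=0$.

### D.1 The Byzantine Term

Assume $b\ge1$ and put $r=K-b$. Let
$$a=\min\{M,\ G\sqrt{r/b},\ (r/b)\sqrt{2\rho\Delta}\},\qquad g=ba/r.$$
Give $b$ workers the cost $a|x_1-g/(2\rho)|$, another $b$ workers the cost $a|x_1+g/(2\rho)|$, and the rest the cost zero. All workers follow the protocol.

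Either group of $b$ may be the Byzantine one. The output therefore has the same law for the two objectives $F_\pm=g|x_1\mp g/(2\rho)|$, and both instances satisfy the assumptions. Their errors are $\min\{g,|2\rho x_1\mp g|\}^2$, and at every $x$ one of them equals $g^2$. So one instance has expected error at least $g^2/2\ge\frac12\min\{\Gamma,\rho\Delta\}$.

### D.2 The Stochastic Term

All workers are now regular and share one cost, so the method makes at most $Q=KT$ queries. The cost will force it to run through a binary counter. Notation in this subsection is local.

**Construction.** Write $x=(z_1,\dots,z_n)$ with $z_\ell\in\mathbb R^m$. Binary strings $v$ of length less than $n$ are *nodes*, of level $\ell=n-|v|$. Strings of length $n$ are *leaves*. Each node has an independent uniform key $u_v\in\{\pm m^{-1/2}\}^m$. Put
$$t_v=2\langle u_v,z_\ell\rangle-\sqrt{1+\|z_\ell\|^2}.$$
Then $\langle\nabla t_v,u_v\rangle\ge1$, $\|\nabla t_v\|\le3$, $t_v\le\|z_\ell\|$, and $\|\nabla^2t_v\|\le(1+\|z_\ell\|^2)^{-1/2}$.

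Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $D_\ell=2^{3\ell/4}$, $H_0=0$, and $H_\ell=2H_{\ell-1}+D_\ell+4=O(2^\ell)$. Set $V=0$ at the leaves, and at a node of level $\ell$ set
$$
\begin{gathered}
s_v=\chi\Big(\frac{t_v-2}{D_\ell}\Big),\qquad p_\ell(t)=\int_0^t\chi(y)\big(1-\chi(y-D_\ell-3)\big)\,dy,\\
V_v=(1-s_v)V_{v0}+s_v(V_{v1}-H_{\ell-1})-p_\ell(t_v).
\end{gathered}
$$
By induction, $V_v$ depends only on $z_1,\dots,z_\ell$ and takes values in $[-H_\ell,0]$. Consequently
$$\nabla_{z_\ell}V_v=-\gamma\nabla t_v\quad\text{with }\gamma\ge p_\ell'(t_v)\ge0.\tag{15}$$

Attach the gate $1-\chi(t_v-1)$ to the edge $v\to v0$, and the gate $\chi(t_v-D_\ell-2)$ to the edge $v\to v1$. Let $\omega_v$ be the product of the $n$ gates on the path from the root to the leaf $v01\cdots1$. The functions $\omega_v$ have disjoint supports. For a family $\zeta=(\zeta_v)$ of unit vectors, define
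$$J_\zeta(x)=c_1\sum_v\omega_v(x)\,\langle\zeta_v,z_{n-|v|}\rangle\big(1-\chi(\|z_{n-|v|}\|-4)\big).$$
With $R(z)=\frac12\int_0^{\|z\|}\chi(y-3)\,dy$ and $A\ge1$, the sample cost is
$$f(x,\zeta)=V_\emptyset(x)+\sum_\ell R(z_\ell)-AJ_\zeta(x).$$
The vectors $\zeta_v\in\{\pm m^{-1/2}\}^m$ are independent, with independent coordinates and $\mathbb E\zeta_v=u_v/A$. The mean cost is $f=V_\emptyset+\sum_\ell R(z_\ell)-J_u$.

**Derivative bounds.** Since $\chi'(y)\le C\max\{y,0\}$, we have $\|\nabla s_v\|\lesssim1/D_\ell$ and $\|\nabla^2s_v\|\lesssim1/D_\ell^2$. Let $G_\ell$ and $L_\ell$ be the suprema of $\|\nabla V_v\|$ and $\|\nabla^2V_v\|$ at level $\ell$. Splitting the variables into $z_\ell$ and the lower blocks gives
$$G_\ell\le G_{\ell-1}+\frac{CH_\ell}{D_\ell},\qquad L_\ell\le\max\Big\{L_{\ell-1},\,C+\frac{CH_\ell}{D_\ell^2}\Big\}+\frac{CG_{\ell-1}}{D_\ell}.$$
Thus $G_\ell=O(2^{\ell/4})$ and $L_\ell=O(1)$.

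The gates $g_1,\dots,g_n$ of $\omega_v$ lie in $[0,1]$, act on separate blocks, and have bounded Hessians. Hence $\|\nabla g_j\|^2\lesssim1-g_j$. The sums
$$\sum_j(1-g_j)\prod_{i\ne j}g_i\qquad\text{and}\qquad\sum_{j<k}(1-g_j)(1-g_k)\prod_{i\ne j,k}g_i$$
are at most one, being probabilities of exactly one and exactly two failures in independent trials. Up to constants, they bound $\|\nabla\omega_v\|^2$ and the squared Frobenius norm of the off-diagonal blocks of $\nabla^2\omega_v$. The block-diagonal part is bounded as well.

We can therefore fix an absolute $c_1>0$ with $\|\nabla J_\zeta\|\le1/4$. Then $f$ is $L_*$-smooth for an absolute $L_*$. Moreover, $f(0)-\inf f\lesssim2^n$ and $\|\nabla f(x,\zeta)\|\le C2^{n/4}+A/4$.

**The gradient is large until the counter ends.** Given $x$, walk down from the root. Go to $v0$ if $t_v\le1$, go to $v1$ if $t_v\ge D_\ell+3$, and stop otherwise. At every visited node, $\nabla_{z_\ell}V_\emptyset=\nabla_{z_\ell}V_v$. We claim that $\|\nabla f(x)\|\ge c_2$, for an absolute $c_2>0$, unless the walk reaches the leaf $1^n$.

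If the walk stops at a node, then $\gamma\ge1$ in (15), and $\|\nabla_{z_\ell}f\|\ge1-\frac12-\frac14$.

Otherwise it reaches a leaf $v01\cdots1$. Then $\omega_v=1$, $\nabla\omega_v=0$ and $t_v\le1$. Write $z$ for the block of $v$. For $\|z\|\le4$ we have $\nabla_zJ_u=c_1u_v$. If $\|z\|\le3$, then $\nabla R(z)=0$, and so $\langle\nabla_zf,u_v\rangle\le-c_1$.

If $\|z\|>3$, then $t_v\le1$ implies $\langle\hat z,u_v\rangle\le4/5$ for $\hat z=z/\|z\|$. Hence $\|\alpha\hat z-\alpha'u_v\|\ge\frac35\max\{\alpha,\alpha'\}$ for all $\alpha,\alpha'\ge0$. By (15), $\nabla_z(V_\emptyset+R)$ has this form with $\alpha\ge\frac12\chi(\|z\|-3)$. Thus $\|\nabla_zf\|\ge\frac35c_1$ for $3<\|z\|\le4$, and $\|\nabla_zf\|\ge\frac3{10}-\frac14$ for $\|z\|>4$. This proves the claim.

**Each key costs many queries.** Count the output as query $Q+1$. Say that a query *hits* $v$ if $t_v>0$, and *samples* $v$ if $\omega_v>0$. Only a query that samples $v$ has an answer depending on $\zeta_v$. We may therefore read $\zeta_v$ from an i.i.d. tape, one entry for each such query.

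Let $n_0=\lfloor A^2/16\rfloor$. Let $E_v$ be the event that $v$ is hit, and at most $n_0$ queries sample $v$ before the first hit. Consider a second run in which $t_v$ is replaced by $-1$ in the oracle, and which stops when it needs tape entry $n_0+1$. On $E_v$, the two runs make the same queries up to and including the first hit. The second run depends on $u_v$ only through $n_0$ tape entries.

If those entries were uniform, its queries would be independent of $u_v$. A hit requires $\langle u_v,z_\ell\rangle>\|z_\ell\|/2$, so by Hoeffding's inequality some query would hit with probability at most $(Q+1)e^{-m/8}$. The likelihood ratio of the true entries to uniform ones has second moment $(1+A^{-2})^{mn_0}\le e^{m/16}$. By Cauchy–Schwarz,
$$\Pr[E_v]\le\sqrt{Q+1}\,e^{-m/32}.$$
Take $m=\lceil32\ln(2^{n+1}\sqrt{Q+1})\rceil$. With probability at least $1/2$, no $E_v$ occurs.

Suppose that no $E_v$ occurs and that the walk of the output reaches $1^n$. Then every node $1^j$ is hit. Any node $v$ that is hit has been sampled more than $A^2/16$ times, and a query that samples $v$ hits all nodes $v01^j$. By induction on the number of zeros in the string, all nodes are hit. A query samples at most one node, so $Q>(2^n-1)A^2/16$.

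Hence, whenever $Q\le(2^n-1)A^2/16$, we have $\|\nabla f(x^{\rm out})\|\ge c_2$ with probability at least $1/2$. By averaging, this also holds for some fixed choice of keys.

**Scaling.** Put
$$\eta^2=c_4M\sqrt{\rho\Delta/Q},\qquad A=M/\eta,\qquad F(x,\zeta)=\frac{L_*\eta^2}{\rho}f\Big(\frac{\rho x}{L_*\eta},\zeta\Big).$$
Let $n$ be the largest integer with $2^n\le c_3\rho\Delta/\eta^2$. The mean cost $F$ is $\rho$-smooth, and its initial gap is at most $\Delta$ if $c_3$ is a small absolute constant.

Now take $c_4$ small relative to $c_3$. The condition $Q\ge M^2/(\rho\Delta)$ gives $n\ge1$, and then $(2^n-1)A^2/16\ge c_3Q/(64c_4^2)\ge Q$. The condition $Q\ge(\rho\Delta/M^2)^3$ gives $A\ge1$, $2^n\eta^4\le c_3c_4M^4$ and $2^n\lesssim Q^{2/3}$. Hence the sample gradients have norm at most $M$, and $nm=O(\log^2(2Q))$ coordinates suffice.

For a $\rho$-smooth function, $\|\nabla F(x)\|\le\|\nabla F(\hat x)\|+\rho\|x-\hat x\|=\frac32\|\nabla F_{1/2\rho}(x)\|$. Therefore $\mathbb E\,\mathrm{Err}(x^{\rm out})\gtrsim\eta^2$. ∎

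## E Proof of Corollary 1

Take $\eta^2=C'M\sqrt{\rho\Delta/(KT)}$. With the listed parameters fixed, $\eta$ is of order $T^{-1/4}$ and $\Lambda$ is of order $\log T$. In the second factor of (8), the first term is of order $T^{1/2}$. For $d\le T^{1/10}$, the other two are of order at most $T^{3/8}$ and $T^{39/80}$, up to logarithms. Here we used $\tau=M$ when $\iota=1$. In the first factor, $\rho\Delta/\eta^2$ dominates.

For large $T$, the number of iterations is thus at most $C\rho\Delta M^2/(K\eta^4)=CT/C'^2$. This is at most $T$ for a suitable constant $C'$. The threshold $T_0$ does not depend on $G$, because (8) does not. Theorems 3 and 4 now give the upper and lower bounds. ∎
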